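# Blind GB-PANDAS with a Corrected Rate Estimator: A Short Proof of Throughput Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Blind GB-PANDAS algorithm of Yekkehkhany and Nagi routes multi-type tasks to multi-skilled servers without knowing the arrival rates or the service rates. Their main theorem states that it is throughput optimal. We give a short proof in their discrete-time model, with bounded i.i.d. arrivals, arbitrary bounded service times, and an exploration probability that decreases to zero and has a divergent sum. One correction is needed: a service rate must be estimated by the reciprocal of the average service time. With the printed estimator, which averages the reciprocals, the theorem is false. For the corrected algorithm and any arrival rate vector inside the capacity region, we prove that the queue lengths are tight, with asymptotically exponential tails, and that almost surely the system is empty in a positive fraction of the time slots. The proof rests on a drift inequality over a single slot and uses no renewal theory. We also show that the assumption of decreasing exploration cannot simply be dropped.

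**Index Terms**—Affinity scheduling, load balancing, exploration-exploitation, throughput optimality, Lyapunov drift.

## 1 Introduction

In affinity load balancing, the time needed to process a task depends on both its type and its server. An algorithm is throughput optimal if it keeps the queues stable for every arrival rate vector inside the capacity region. When the service rates are known, routing each task to the server of least weighted workload achieves this [2], [3]. Yekkehkhany and Nagi [1] proposed Blind GB-PANDAS, which runs the same rule on estimated rates and occasionally explores at random. Their Theorem 1 states that it is throughput optimal for general service time distributions with bounded support.

The proof in [1], the only one known to us, uses eight lemmas. Since service is not memoryless, it computes the drift over a long window of slots. This requires a renewal argument, a second Lyapunov term for elapsed service times, and bounds on the effect of estimation errors throughout the window. Two observations remove these steps.

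- Count each waiting task at its mean service time, but count the task in service at its *actual remaining* time. This quantity differs from the workload by a bounded amount, and service lowers it by exactly one, in expectation, in every busy slot. The drift can therefore be computed over one slot.
- Almost surely, the estimates are accurate from some time on. We run the drift recursion on the event that they have been accurate since time $s$, and let $s\to\infty$ at the end. No rate of learning is needed.

The theorem cannot be proved exactly as printed, and we depart from its statement in two places.

1. The update rule (6) of [1] averages the reciprocals of the observed service times. It is claimed there to converge to the service rate, but in general it does not, and the system can be unstable (Example 1). We use the reciprocal of the average.
2. The exploration probability is described in [1] as decaying, but the formal conditions ask only that it tend to zero and have a divergent sum. These conditions alone are not enough (Example 2). We take it to be nonincreasing, as are all the schedules suggested in [1].

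With these two changes, Theorem 1 covers the whole capacity region and all the arrival and service distributions allowed in [1].

Stability is expressed in [1] as positive recurrence of a process whose state contains neither the estimates nor the clock, so that it is not a time-homogeneous Markov chain. We prove the two properties that positive recurrence provides: tightness, and returns to the empty state with positive frequency. Corollary 1 recovers positive recurrence itself when the parameters are frozen at accurate values. It also gives convergence in distribution of the learning system, under a fixed tie-breaking rule and a no-tie condition that holds for almost all service rates. We do not claim convergence in distribution without these conditions.

Sections 2 and 3 set up the model and the algorithm. Section 4 states three lemmas and proves the theorem. Section 5 gives the counterexamples, Section 6 reviews earlier work, and Section 7 concludes. The lemmas and the corollary are proved in the Appendix.

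## 2 System Model

There are $M$ servers, indexed by $m$, and $N_T$ task types, indexed by $i$. Time is divided into slots $t=0,1,2,\dots$, and the initial backlog is fixed, finite and arbitrary. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm.

**Service time distribution:** A task of type $i$ on server $m$ has a service time with an arbitrary distribution $F_{i,m}$ on $\{1,\dots,K\}$ and mean $\tau_{i,m}=1/\mu_{i,m}$. The service time is drawn when service starts, independently of the past. Service is not preempted.

**Task arrival:** In slot $t$, $A_i(t)\le C_A$ tasks of type $i$ arrive. These variables are independent, and their distribution does not depend on $t$. We assume $\lambda_i=\mathbb E[A_i(t)]>0$ and $\mathbb P(A_i(t)=0)>0$. Put $\bar\lambda=\sum_i\lambda_i$, and let $q>0$ be the probability that a slot has no arrivals.

### 2.1 Queueing Structure

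Server $m$ has $N^m$ sub-queues. Each type is assigned to one of them, and the types in sub-queue $n$ share a service rate $\alpha_m^n$. In [1] the sub-queues are the locality levels. If these are unknown, one sub-queue per type may be used.

Let $Q_m^n(t)$ be the number of tasks in sub-queue $n$ of server $m$ at the beginning of slot $t$, including any in service. Let $\mathbf Q(t)$ be the vector of these numbers.

**Definition 1.** The *workload* on server $m$ is $W_m(t)=\sum_n Q_m^n(t)/\alpha_m^n$.

### 2.2 Capacity Region

The capacity region $\Lambda$ consists of the vectors $\boldsymbol\lambda$ that have a decomposition $\lambda_i=\sum_m\lambda_{i,m}$, with $\lambda_{i,m}\ge0$, for which

$$\rho:=\max_m\sum_i\lambda_{i,m}\tau_{i,m}<1. \tag{1}$$

For $\boldsymbol\lambda\in\Lambda$ we fix one such decomposition.

## 3 The Blind GB-PANDAS Algorithm

The algorithm keeps an estimate $\widetilde\alpha_m^n(t)>0$ of each rate, with arbitrary initial values. If the sub-queue has completed $k\ge1$ tasks before slot $t$, with service times $H_1,\dots,H_k$, we set

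$$\widetilde\alpha_m^n(t)=\frac{k}{H_1+\dots+H_k}. \tag{2}$$

The rule printed in [1] is instead

$$\widetilde\alpha_m^n(t)=\frac1k\Big(\frac1{H_1}+\dots+\frac1{H_k}\Big). \tag{3}$$

Let $\widetilde\tau_{i,m}(t)$ and $\widetilde W_m(t)$ denote $\tau_{i,m}$ and $W_m(t)$ computed from the estimated rates.

Each decision in slot $t$ tosses a fresh coin. It explores with probability $p(t)$ and exploits otherwise, where

$$p(t)\text{ is nonincreasing},\qquad p(t)\to0,\qquad \sum_t p(t)=\infty. \tag{4}$$

**Routing Policy:** Under exploitation, a task of type $i$ joins a server that minimizes $\widetilde\tau_{i,m}(t)\widetilde W_m(t)$, with ties broken arbitrarily. Under exploration, it joins a uniformly random server.

**Scheduling Policy:** A free server that has tasks starts one of them. Under exploitation, it uses its first nonempty sub-queue in a fixed priority order, which in [1] is fastest first. Under exploration, it uses a uniformly random nonempty sub-queue.

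### 3.1 Queue Dynamics

In each slot, arrivals are routed, free servers start tasks, and every server with a task in service does one unit of work. Completed tasks leave at the end of the slot.

Let $\mathcal F_t$ record everything that happens before slot $t$, including the full service times of the tasks already started. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Definition 2.** The *residual workload* $X_m(t)$ is the remaining service time of the task in service at server $m$ at the beginning of slot $t$ (zero if there is none), plus the mean service times of the tasks waiting there.

The algorithm never observes $X_m(t)$, which is used only in the analysis. The quantities $X_m(t)$ and $W_m(t)$ differ in the contribution of at most one task, and every task contributes at least $1$ to each. Hence

$$|X_m(t)-W_m(t)|\le K,\qquad \|\mathbf Q(t)\|_1\le\|\mathbf X(t)\|_1\le M\|\mathbf X(t)\|. \tag{5}$$

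Three things change $X_m$ in slot $t$.

- Tasks are routed to $m$. Let $a_m(t)$ be the sum of their mean service times.
- The server may work. Let $b_m(t)=1$ if it does, and $b_m(t)=0$ otherwise.
- The server may start a task, of type $i$ and service time $H$, say. In that case let $\xi_m(t)=H-\tau_{i,m}$, and otherwise let $\xi_m(t)=0$.

The service time is drawn after the task is chosen, so

$$\mathbf X(t+1)-\mathbf X(t)=\mathbf a(t)-\mathbf b(t)+\boldsymbol\xi(t),\qquad \mathbb E_t[\boldsymbol\xi(t)]=\mathbf 0. \tag{6}$$

## 4 Throughput Optimality of the Blind GB-PANDAS Algorithm

Section 4.1 gives one lemma each on learning, routing and drift. Section 4.2 derives the theorem from them.

### 4.1 Preliminary Materials and Lemmas

We use two standard facts [4], valid for any filtration $(\mathcal F_t)$.

**(F1) Conditional Borel–Cantelli lemma.** If $E_t\in\mathcal F_{t+1}$, then almost surely on the event $\{\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty\}$, infinitely many $E_t$ occur.

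**(F2) Strong law for martingales.** If the $Y_t$ are uniformly bounded and $Y_t$ is $\mathcal F_{t+1}$-measurable, then $\frac1T\sum_{t<T}(Y_t-\mathbb E[Y_t\mid\mathcal F_t])\to0$ almost surely.

**Lemma 1.** *Assume (4). Whichever estimator is used, almost surely every sub-queue completes infinitely many tasks. With the estimator (2), $\widetilde\alpha_m^n(t)\to\alpha_m^n$ almost surely for all $m$ and $n$.*

We measure the error of the estimates by

$$\gamma(t)=\frac{\max_{i,m}\widetilde\tau_{i,m}(t)/\tau_{i,m}}{\min_{i,m}\widetilde\tau_{i,m}(t)/\tau_{i,m}}.$$

**Definition 3.** Fix $\delta\in(0,\frac12)$. Slot $t$ is *good* if $\gamma(t)^2\rho+K\bar\lambda\,p(t)\le1-2\delta$. This event belongs to $\mathcal F_t$.

**Lemma 2.** *In a good slot, $\mathbb E_t\langle\mathbf W(t),\mathbf a(t)-\mathbf b(t)\rangle\le-2\delta\|\mathbf W(t)\|_1$.*

Our Lyapunov function is $V(t)=\|\mathbf X(t)\|$. Put $D=K(N_TC_A+M)$ and $R=3D^2/\delta$.

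**Lemma 3.** *In every slot, $|V(t+1)-V(t)|\le D$. In a good slot with $V(t)\ge R$,*

$$\mathbb E_t[V(t+1)-V(t)]\le-\delta.$$

### 4.2 Throughput Optimality Theorem and Proof

**Theorem 1.** *In the model of Section 2, Blind GB-PANDAS with the estimator (2) and an exploration probability satisfying (4) is throughput optimal. Precisely, for every $\boldsymbol\lambda\in\Lambda$ there are constants $C,\theta,c>0$ such that*

*(a) for all $x\ge0$,*

$$\limsup_{t\to\infty}\mathbb P\big(\|\mathbf Q(t)\|_1>x\big)\le Ce^{-\theta x};$$

*(b) almost surely,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb 1\{\mathbf Q(t)=\mathbf 0\}\ge c.$$

*The constants do not depend on the initial backlog, the initial estimates, the schedule $p$, or the tie-breaking rule.*

**Proof:** Take $\delta=(1-\rho)/4$, so that $\rho<1-2\delta$. Since $p(t)\to0$, and $\gamma(t)\to1$ by Lemma 1,

$$\text{almost surely, all but finitely many slots are good.} \tag{7}$$

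The rest of the proof uses only (5), (7) and Lemma 3.

*(a)* Let $\eta=\delta/(2D^2)$ and $r=1-\eta\delta/2$. We have $\eta D\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. So in a good slot with $V(t)\ge R$, Lemma 3 gives

$$\mathbb E_t\big[e^{\eta(V(t+1)-V(t))}\big]\le1-\eta\delta+\eta^2D^2=r.$$

If $V(t)<R$, then $e^{\eta V(t+1)}\le C_0:=e^{\eta(R+D)}$. Thus in every good slot

$$\mathbb E_t\big[e^{\eta V(t+1)}\big]\le re^{\eta V(t)}+C_0. \tag{8}$$

Fix $s$. For $s\le t\le\infty$, let $G_{s,t}$ be the event that all slots in $[s,t)$ are good. For finite $t$ put $h(t)=\mathbb E[e^{\eta V(t)};G_{s,t}]$, which is finite because $V$ has bounded increments.

The event $G_{s,t+1}$ belongs to $\mathcal F_t$, is contained in $G_{s,t}$, and implies that slot $t$ is good. Hence (8) gives $h(t+1)\le rh(t)+C_0$, and so $\limsup_t h(t)\le C:=C_0/(1-r)$. By (5) and Markov's inequality, with $\theta=\eta/M$,

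$$\limsup_{t\to\infty}\mathbb P\big(\|\mathbf Q(t)\|_1>x\big)\le\mathbb P(G_{s,\infty}^c)+Ce^{-\theta x}.$$

By (7), the first term on the right tends to $0$ as $s\to\infty$.

*(b)* Let $I_t=\mathbb 1\{V(t)<R\}$. By Lemma 3, in every good slot

$$\mathbb E_t[V(t+1)-V(t)]\le-\delta+(\delta+D)I_t.$$

Summing over $t<T$ and using (7) and (F2), we get almost surely

$$0\le V(T)\le-\delta T+(\delta+D)\sum_{t<T}I_t+o(T).$$

Hence $\liminf_T\frac1T\sum_{t<T}I_t\ge\delta/(\delta+D)$.

When $I_t=1$, the system holds fewer than $MR$ tasks, so $k=\lceil KMR\rceil$ slots without arrivals empty it. Therefore $\mathbb P(\mathbf Q(t+k)=\mathbf 0\mid\mathcal F_t)\ge q^kI_t$. Applying (F2) along each residue class of $t$ modulo $k$ gives (b) with $c=q^k\delta/(\delta+D)$. ∎

**Remark.** The theorem holds for any estimator that satisfies (7) for some fixed $\delta$, and in particular for any almost surely consistent one. This also shows what survives for the printed rule (3). Let $\kappa_{i,m}=\mathbb E[H]\,\mathbb E[1/H]$ for $H\sim F_{i,m}$. Lemma 1 and (F2) give $\limsup_t\gamma(t)\le\kappa_{\max}/\kappa_{\min}$ under (3). So (a) and (b) hold for the printed rule whenever $(\kappa_{\max}/\kappa_{\min})^2\rho<1$. For deterministic service times this covers all of $\Lambda$.

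The next statement, which Theorem 1 does not need, gives the Markov chain form of the result. Let $\mathbf Z(t)$ list the task types in each sub-queue in order of arrival, together with the elapsed and remaining times of the tasks in service.

**Corollary 1.** *Let $\boldsymbol\lambda\in\Lambda$. Suppose that each sub-queue is served in order of arrival. Suppose also that ties are broken by a fixed, possibly randomized, rule that depends only on the task type and the set of minimizers.*

*(a) Freeze the estimates and $p$ at values with $\gamma^2\rho+K\bar\lambda p<1$. Then $\mathbf Z(t)$ is a Markov chain in which the empty state is positive recurrent. From every initial state, its law converges in total variation to its unique stationary distribution.*

*(b) Let $\pi$ be this distribution for the true rates and $p=0$. Suppose that, for every type $i$ and every queue length vector, the positive numbers among $\tau_{i,1}W_1,\dots,\tau_{i,M}W_M$ are distinct. Then under Blind GB-PANDAS with (2) and (4), the law of $\mathbf Z(t)$ converges to $\pi$ in total variation.*

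The hypothesis in (b) excludes countably many nontrivial polynomial equations in the numbers $1/\alpha_m^n$. It therefore holds for Lebesgue-almost all rates.

## 5 Counterexamples

Examples 1 and 2 justify the two changes to the statement of [1]. Example 3 shows that stability in Theorem 1 cannot be strengthened to bounded mean queue length. Each example has two servers, two types and Bernoulli arrivals.

**Example 1 (the printed estimator is not throughput optimal).** Let $\lambda_1=\lambda_2=1/4$. Type $m$ takes exactly $2$ slots on server $m$. On the other server it takes $1$ or $19$ slots with equal probability, so its mean there is $10$. Sending type $m$ to server $m$ gives $\rho=1/2$.

Use (3) with any schedule satisfying (4). By Lemma 1 and the strong law, the estimated rate of each slow pair tends to $\frac12(1+\frac1{19})=\frac{10}{19}>\frac12$. So eventually $p(t)\le1/4$, both fast pairs have $\widetilde\tau=2$, and both slow pairs have $\widetilde\tau<2$.

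Consider such a slot. If the system is nonempty, let $m$ be a server with the larger estimated workload. Exploitation then sends type $m$ to its slow server. By (6), the drift of $\|\mathbf X\|_1$ is at least

$$\tfrac14\big(10-8p(t)\big)+\tfrac14\cdot2-2=1-2p(t)\ge\tfrac12.$$

If the system is empty, each arrival brings mean work at least $2$ and causes at most one unit of service, so the drift is again at least $1/2$. Since $\|\mathbf X\|_1\le19\|\mathbf Q\|_1$, (F2) gives $\liminf_t\|\mathbf Q(t)\|_1/t\ge1/38$ almost surely.

**Example 2 (monotonicity cannot simply be dropped).** Take the deterministic service times

$$\tau_{1,1}=\tau_{1,2}=2,\qquad\tau_{2,1}=4,\qquad\tau_{2,2}=100,$$

for which (2) and (3) agree. Let $\lambda_1=0.6$ and $\lambda_2=0.1$. Sending type 2 and one third of type 1 to server 1, and the rest to server 2, gives $\rho=0.8$.

Type 1 has priority at both servers. The initial estimates are exact, except that $\widetilde\tau_{2,1}=10^4$. Initially, $j$ tasks of type 1 wait at server 1 and $j$ tasks of type 2 wait at server 2. Suppose that $p(t)\to0$ and that $p(t)=0$ for even $t$.

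Let $\sigma$ be the first slot in which the following fails:

$$Q_1^1(t)>0,\qquad\widetilde W_1(t)<\widetilde W_2(t)<100\,\widetilde W_1(t). \tag{9}$$

Before $\sigma$, both servers work in every slot. Server 1 is free only in even slots, when it does not explore, so it serves only type 1. Hence no estimate changes, and exploitation sends type $i$ to server $i$.

Let $N(t)$ count the tasks routed by exploration before slot $t$, and put

$$e(t)=10^4\Big(1+N(t)+\sum_i\Big|\sum_{s<t}(A_i(s)-\lambda_i)\Big|\Big).$$

For $t\le\sigma$, both $2Q_1^1(t)$ and $\widetilde W_1(t)$ are within $e(t)$ of $2j+0.2t$, and $\widetilde W_2(t)=W_2(t)$ is within $e(t)$ of $100j+9t$.

The process $e(t)$ does not depend on $j$ and is $o(t)$ almost surely. So for large $j$, with probability at least $1/2$, we have $e(t)\le(j+t)/10$ for all $t$. On this event the bounds above imply (9) at every $t\le\sigma$. Therefore $\sigma=\infty$, and $W_2(t)\ge8t$ for all $t$.

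This applies to the schedule with $p(t)=1/t$ for odd $t$, which tends to zero and has a divergent sum.

**Example 3 (the mean queue length can diverge).** Keep the system of Example 2, with $j$ large enough for the schedule $p\equiv0$. Now use $p(t)=1/(8(t+1))$, which satisfies (4).

Each slot needs at most four coins, and we toss them all in advance. With probability $\prod_{s<t}(1-p(s))^4\ge c_1t^{-1/2}$, none of them calls for exploration before slot $t$. This event is independent of the arrivals, and on it the system evolves up to time $t$ as it would with $p\equiv0$. Example 2 then gives $\mathbb E\|\mathbf Q(t)\|_1\ge c_2\sqrt t$ for some $c_2>0$, although Theorem 1 applies.

## 6 Related Work

The closest work is [1], from which we take the model, the algorithm and the theorem. Lemma 2 is a one-slot form of its Lemma 4, and Example 2 builds on its example of a system trapped by poor initial estimates. With known rates, weighted-workload routing is analyzed in [2] and [3], and it is a case of Stolyar's earlier MinDrift rule [5]. Comparing such a rule with a fixed load decomposition under a quadratic Lyapunov function goes back to Tassiulas and Ephremides [6]. A recent instance with known task sizes is [7].

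Using remaining work to handle general service times is an established idea. See Foss and Chernova [8] and Bramson [9] for state-dependent routing, and Maguluri and Srikant [10] for non-preemptive scheduling with unknown durations. The passage from the squared norm to the norm in Lemma 3 is used by Eryilmaz and Srikant [11]. Inequality (8) is Hajek's exponential drift argument [12]. Our contribution is to combine these tools, with the restriction to good slots, into a short proof for Blind GB-PANDAS, and to identify the corrections that its statement needs.

Among learning algorithms, Yang, Srikant and Ying [13] prove mean and tail bounds for MaxWeight with upper confidence bounds. Van Kempen et al. [14] prove bounded regret for learning shortest-expected-delay routing on two exponential servers. Both use estimators of the form (2), and both study algorithms different from the one considered here. The coupling in Corollary 1(b) follows the argument of Roberts and Rosenthal [15] for adaptive Markov chains. The agreement of estimated and true routing decisions on a finite set also appears in [14].

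## 7 Conclusion and Future Work

For bounded arrivals and service times, Blind GB-PANDAS is throughput optimal when its rate estimator is consistent and its exploration probability satisfies (4). Counting the task in service at its remaining time reduces the proof to a drift inequality over one slot. We leave open the case of unbounded service times, and convergence in distribution under a fixed tie-breaking rule when the true weighted workloads can tie.

## Appendix

### A. Proof of Lemma 1

Fix sub-queue $n$ of server $m$ and a type $i$ assigned to it. Given $\mathcal F_t$, the sub-queue receives a task in slot $t$ with probability at least $\mathbb P(A_i(0)>0)\,p(t)/M$. By (F1), it receives infinitely many tasks almost surely.

Call a slot *open* if, at its beginning, server $m$ is free and the sub-queue is nonempty. In an open slot $t$, a task from this sub-queue starts with conditional probability at least $p(t)/N^m$.

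On the event that only finitely many of its tasks start, the sub-queue is nonempty from some time on. From then on, any $K$ consecutive slots contain an open one. Since $p$ is nonincreasing with a divergent sum, its sum over the open slots also diverges. By (F1), infinitely many tasks then start, so this event has probability zero.

The successive service times $H_1,H_2,\dots$ of the tasks started from the sub-queue are bounded, and each has conditional mean $1/\alpha_m^n$ given the earlier ones. By (F2), their average tends to $1/\alpha_m^n$. Hence (2) tends to $\alpha_m^n$. ∎

### B. Proof of Lemma 2

We omit $t$. Let $r_-$ and $r_+$ be the smallest and largest of the ratios $\widetilde\tau_{i,m}/\tau_{i,m}$, so that $\gamma=r_+/r_-$. Then

$$r_-^2\,\tau_{i,m}W_m\le\widetilde\tau_{i,m}\widetilde W_m\le r_+^2\,\tau_{i,m}W_m.$$

A task of type $i$ routed to server $m$ adds $\tau_{i,m}W_m$ to $\langle\mathbf W,\mathbf a\rangle$. Put $w_i=\min_m\tau_{i,m}W_m$. Under exploitation the task adds at most $\gamma^2w_i$, by the display above. Under exploration it adds at most $K\|\mathbf W\|_1$. By (1),

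$$\sum_i\lambda_iw_i=\sum_{i,m}\lambda_{i,m}w_i\le\sum_mW_m\sum_i\lambda_{i,m}\tau_{i,m}\le\rho\|\mathbf W\|_1.$$

In a good slot we therefore have

$$\mathbb E_t\langle\mathbf W,\mathbf a\rangle\le(\gamma^2\rho+K\bar\lambda p)\|\mathbf W\|_1\le(1-2\delta)\|\mathbf W\|_1.$$

Finally, a server with $W_m>0$ works, so $\langle\mathbf W,\mathbf b\rangle=\|\mathbf W\|_1$. ∎

### C. Proof of Lemma 3

Write $V=V(t)$, $V'=V(t+1)$ and $\boldsymbol\Delta=\mathbf X(t+1)-\mathbf X(t)$. We have $\|\mathbf a\|_1\le KN_TC_A$ and $|\xi_m-b_m|\le K$. So (6) gives $\|\boldsymbol\Delta\|\le D$, which proves the first claim.

By (5), $\|\mathbf X-\mathbf W\|\le D$, and hence $\|\mathbf W\|_1\ge V-D$. In a good slot, (6), Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E_t\langle\mathbf X,\boldsymbol\Delta\rangle\le\mathbb E_t\langle\mathbf W,\boldsymbol\Delta\rangle+D^2\le-2\delta(V-D)+D^2\le-2\delta V+2D^2.$$

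Also,

$$2V(V'-V)\le V'^2-V^2=2\langle\mathbf X,\boldsymbol\Delta\rangle+\|\boldsymbol\Delta\|^2.$$

Hence $\mathbb E_t[V'-V]\le-2\delta+3D^2/V$, which is at most $-\delta$ when $V\ge R$. ∎

### D. Proof of Corollary 1

We use two facts about countable Markov chains [16]. A state visited with positive long-run frequency is positive recurrent. An irreducible, aperiodic, positive recurrent chain converges in total variation to its unique stationary distribution.

*(a)* With frozen parameters, $\mathbf Z(t)$ is a time-homogeneous chain, and every slot is good for a suitable $\delta$. The proof of Theorem 1(b) shows that, from any initial state, the empty state is almost surely visited with positive frequency. It is therefore reached almost surely and is positive recurrent. It is aperiodic because $q>0$. Applying the convergence theorem to its communicating class proves (a).

*(b)* Let $P$ be the transition kernel for the true rates and $p=0$. Fix $k$ and $x$. Start a $P$-chain $\mathbf Z'$ from $\mathbf Z(t-k)$ at time $t-k$, and drive it with the same arrivals, service times and tie-breaking variables as $\mathbf Z$.

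If $\|\mathbf Q(t-k)\|_1\le x$, the queue length vectors of the next $k$ slots lie in a fixed finite set. On this set, all estimates close enough to the true rates give the same minimizers as the true rates. Indeed, if some servers are empty, they are the minimizers under both. Otherwise the true minimizer is unique by hypothesis, and it remains so under small perturbations.

The estimates converge almost surely, and the probability of any exploration in these $k$ slots tends to zero. Hence

$$\mathbb P\big(\mathbf Z(t)\ne\mathbf Z'(t),\ \|\mathbf Q(t-k)\|_1\le x\big)\to0\qquad(t\to\infty).$$

By Theorem 1(a),

$$\limsup_{t\to\infty}d_{\mathrm{TV}}\big(\operatorname{law}\mathbf Z(t),\pi\big)\le Ce^{-\theta x}+\max_z d_{\mathrm{TV}}\big(P^k(z,\cdot),\pi\big),$$

where the maximum is over the finitely many states with at most $x$ tasks. Let $k\to\infty$, using (a), and then let $x\to\infty$. ∎
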